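# A short proof of weak convergence for multiscale gradient dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Attouch and Czarnecki on the inclusion $\dot z+\partial\Phi(z)+\beta(t)\partial\Psi(z)\ni0$ in a Hilbert space, where $\Phi,\Psi$ are closed convex functions and $\beta(t)\to+\infty$. Under their qualification and summability conditions, and the growth bound $\dot\beta\le k\beta$, every trajectory converges weakly to a minimizer of $\Phi$ over $\operatorname{argmin}\Psi$, and the values converge. The proof uses one energy and never differentiates it. In particular it needs no chain rule for convex functions. The growth bound can be relaxed: it suffices that $\beta$ be continuous and $e^{-kt}\beta(t)$ be eventually nonincreasing.

**Key words:** multiscale gradient systems, penalization, hierarchical minimization, weak convergence.

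## 1. Introduction

### 1.1. Setting

- $H$ is a real Hilbert space.
- $\Phi:H\to\mathbb R\cup\{+\infty\}$ and $\Psi:H\to[0,+\infty]$ are closed, convex and proper, with $C:=\Psi^{-1}(0)\neq\emptyset$.
- $\beta:[0,+\infty)\to(0,+\infty)$ is continuous and tends to $+\infty$.

A *trajectory* is a map $z:[0,+\infty)\to H$, absolutely continuous on bounded intervals, which satisfies for almost every $t$

$$
\dot z(t)+\partial\Phi(z(t))+\beta(t)\partial\Psi(z(t))\ni0. \tag{MAG}
$$

The last term penalizes the constraint $z\in C$ more and more heavily. Attouch and Czarnecki showed that, under the conditions below, trajectories converge weakly to points of $\operatorname{argmin}_C\Phi$. This is Theorem 3 of the lecture [1], proved as the main result of the article [2, Theorem 3.1]. Our purpose is to simplify its proof.

### 1.2. Assumptions

Let $\Psi^*$ be the Fenchel conjugate of $\Psi$, and let $\sigma_C$, $N_C$ and $\delta_C$ be the support function, the normal cone and the indicator function of $C$. For $p\in H$, put

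$$
r_p(t)=\beta(t)\left[\Psi^*\!\left(\frac p{\beta(t)}\right)-\sigma_C\!\left(\frac p{\beta(t)}\right)\right].
$$

This quantity is nonnegative because $\Psi\le\delta_C$. The hypotheses of [1] are the following.

- $(\mathcal H_0)$ The operator $\partial\Phi+N_C$ is maximal monotone, and its set of zeros $S$ is nonempty.
- $(\mathcal H_1)$ $r_p\in L^1(0,+\infty)$ for each $p$ in the range of $N_C$.
- $(\mathcal H_2)$ $\beta$ is $C^1$ and increasing, and $\dot\beta(t)\le k\beta(t)$ for some $k>0$ and all large $t$.

We shall use only the following consequence of $(\mathcal H_2)$.

- $(\mathcal H_2')$ For some $k\ge0$ and $t_0\ge0$, the function $e^{-kt}\beta(t)$ is nonincreasing on $[t_0,+\infty)$.

Under $(\mathcal H_0)$, the operator $\partial\Phi+N_C$ equals its monotone extension $\partial(\Phi+\delta_C)$. Hence $S=\operatorname{argmin}_C\Phi$, and $\mu:=\min_C\Phi$ is finite.

### 1.3. Links with earlier work

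The proof in [2] follows Bruck's scheme for the steepest descent [7], based on Opial's lemma [10]. It consists of six lemmas and uses two energies, $\Phi(z)/\beta+\Psi(z)$ and $E=\Phi(z)+\beta\Psi(z)$. Its core is the identity

$$
\dot E=-\|\dot z\|^2+\dot\beta\,\Psi(z).
$$

To obtain this identity, one invokes Brézis's chain rule for nonsmooth convex functions [6], which requires integrability assumptions on the subgradients selected along the trajectory. To exploit it, one must first prove that $\beta\Psi(z)$ is integrable.

Among later works, Attouch, Cabot and Czarnecki [3] treat general time-dependent potentials. They use the decrease of the energy when the potentials are nonincreasing in time, and otherwise they extend a finite-dimensional argument of Baillon and Cominetti [4]. Boţ, Chenchene, Csetnek and Hulett [5] differentiate a single Lyapunov function, for smooth potentials and power-law parameters, and also obtain rates. Discrete versions are studied in [5, 8].

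Our convergence proof dispenses with the chain rule, the energy identity, the auxiliary energy and the preliminary estimate on $\int\beta\Psi(z)$. In their place is one observation: *if $e^{-kt}E(t)$ reaches its minimum over a time interval at some instant, the trajectory stays at rest from that instant to the end of the interval.* Here the interval lies in $[t_0,+\infty)$, and $\Phi$ is normalized to be nonnegative along the trajectory.

Several ingredients are borrowed. Lemma 1 and the use of $2p$ for the integral estimates come from [2], and the uniqueness argument for cluster points is Opial's. Testing the subgradient inequality at an earlier point of the trajectory is classical for autonomous flows [6], [11, Section 3.1]. Muratori and Savaré [9, Section 3.1] combine it with lower semicontinuity to show that the energy of an autonomous flow decreases. Lemma 2 is a weighted, nonautonomous form of that fact, which we prove by choosing a minimizing time. All these steps are proved below.

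### 1.4. Contents

Section 2 contains the theorem and its complete proof. Sections 3 and 4 record consequences for the rescaled system and for coupled systems. Section 5 indicates what is left open.

## 2. Convergence results: $\beta(t)\to+\infty$

**Theorem 1.** *In the setting of Section 1.1, suppose that $(\mathcal H_0)$, $(\mathcal H_1)$ and $(\mathcal H_2')$ hold. Then every trajectory $z$ of (MAG) has the following properties as $t\to+\infty$.*

- *(i) $z(t)$ converges weakly to some $z_\infty\in S$.*
- *(ii) $\Psi(z(t))\to0$, $\ \Phi(z(t))\to\mu$ and $\beta(t)\Psi(z(t))\to0$.*
- *(iii) $\|z(t)-a\|$ has a finite limit for each $a\in S$.*
- *(iv) The functions $\beta\Psi(z)$ and $\Phi(z)-\mu$ belong to $L^1(0,+\infty)$.*

Since $(\mathcal H_2)$ implies $(\mathcal H_2')$, this contains Theorem 3 of [1], together with the further conclusions listed in [2, Theorem 3.1]. The case $\Psi=0$ is Bruck's theorem.

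### 2.1. Proof of Theorem 1

Write

$$
F_t=\Phi+\beta(t)\Psi,\qquad E(t)=F_t(z(t)),\qquad h_y(t)=\tfrac12\|z(t)-y\|^2 .
$$

Adding the subgradient inequalities for $\Phi$ and $\beta(t)\Psi$ at $z(t)$, we find that, for almost every $t$, $E(t)$ is finite and

$$
\dot h_y(t)\le F_t(y)-E(t)\qquad\text{for all }y\in H. \tag{1}
$$

This is the only use of (MAG). We apply (1) first with $y$ in $S$, then with $y$ on the trajectory.

**Lemma 1.** *For each $a\in S$, the function $h_a$ has a finite limit at $+\infty$.*

*Proof.* Choose $p\in N_C(a)$ with $-p\in\partial\Phi(a)$. Since $\sigma_C(p)=\langle p,a\rangle$, the subgradient inequality and Fenchel's inequality give

$$
\mu-\Phi(z(t))\le\langle p,z(t)-a\rangle\le\beta(t)\Psi(z(t))+r_p(t). \tag{2}
$$

As $F_t(a)=\mu$, it follows from (1) and (2) that, almost everywhere,

$$
\dot h_a\le\mu-E\le r_p. \tag{3}
$$

Thus $h_a(t)+\int_t^{+\infty}r_p$ is nonincreasing and nonnegative, and $h_a$ converges. $\square$

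This proves (iii). In particular $z$ is bounded, so $\Phi(z)$ is bounded below by the first inequality in (2). Adding a constant to $\Phi$ changes neither the hypotheses nor the conclusions. We therefore assume from now on that

$$
\Phi(z(t))\ge0\quad\text{for all }t\ge0 .
$$

**Lemma 2.** *The function $W(t)=e^{-kt}E(t)$ is nonincreasing on $[t_0,+\infty)$.*

*Proof.* Let $t_0\le s<t$ with $W(s)<+\infty$. Since $z$ and $\beta$ are continuous, $W$ is lower semicontinuous, so it attains its minimum over $[s,t]$ at some time $u$. Put $y=z(u)$. For every $\tau\in[u,t]$,

$$
F_\tau(y)\le e^{k(\tau-u)}E(u)\le E(\tau). \tag{4}
$$

The first inequality follows from $(\mathcal H_2')$ and $\Phi(y),\Psi(y)\ge0$. The second says that $W(u)\le W(\tau)$.

By (1) and (4), $\dot h_y\le0$ almost everywhere on $[u,t]$. Since $h_y(u)=0$, we get $z(t)=y$, and hence $E(t)=F_t(y)$. The first inequality in (4), with $\tau=t$, now gives $W(t)\le W(u)\le W(s)$. $\square$

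**End of the proof.** Fix $a\in S$ and $\delta>0$, and let $t\ge t_0+\delta$. By Lemma 2, $E\ge e^{-k\delta}E(t)$ on $[t-\delta,t]$. Integrating the first inequality of (3) over this interval gives

$$
e^{-k\delta}E(t)\le\mu+\frac{h_a(t-\delta)-h_a(t)}{\delta}.
$$

The fraction tends to $0$ as $t\to+\infty$, by Lemma 1. Letting $t\to+\infty$ and then $\delta\to0$, we obtain

$$
\limsup_{t\to+\infty}\ \big[\Phi(z(t))+\beta(t)\Psi(z(t))\big]\le\mu. \tag{5}
$$

Both terms in the bracket are nonnegative and $\beta(t)\to+\infty$. Hence $\Psi(z(t))\to0$ and $\limsup\Phi(z(t))\le\mu$. Closed convex functions are weakly lower semicontinuous, so every weak sequential cluster point of $z$ at $+\infty$ belongs to $S$.

If $b$ and $c$ are two such points, then $h_b-h_c$ converges by Lemma 1, and so does $\langle z(t),b-c\rangle$. Its limit equals both $\langle b,b-c\rangle$ and $\langle c,b-c\rangle$, whence $b=c$. Since $z$ is bounded, this proves (i).

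Now $\liminf\Phi(z(t))\ge\Phi(z_\infty)=\mu$, and (5) gives (ii).

It remains to check (iv), which has not been used above. Take $a$ and $p$ as in Lemma 1. Since $2p\in N_C(a)$, the second inequality in (2) also holds for $2p$. Consequently

$$
G:=\Phi(z)-\mu+\tfrac12\beta\Psi(z)+\tfrac12r_{2p}\ge0 .
$$

By (3), $\dot h_a+G+\frac12\beta\Psi(z)\le\frac12r_{2p}$. Integrating and using $h_a\ge0$, we see that the nonnegative functions $G$ and $\beta\Psi(z)$ are integrable. So is $\Phi(z)-\mu$, by the definition of $G$. $\square$

### 2.2. Comments on the assumptions

**Remark 1.** For (i)–(iii), conditions $(\mathcal H_0)$ and $(\mathcal H_1)$ may be replaced by the following: $S:=\operatorname{argmin}_C\Phi$ is nonempty, $\mu$ is finite, and

$$
\inf_H F_t\ge\mu-r(t)\ \text{ for almost every }t,\quad\text{with }0\le r\in L^1(0,+\infty). \tag{6}
$$

This is the summability condition of [3]. Indeed, (3) then holds with $r$ in place of $r_p$, which gives Lemma 1. The function $\Phi(z)$ is bounded below because $\Phi$ has a continuous affine minorant. The rest of the proof is unchanged.

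**Remark 2.** Condition $(\mathcal H_0)$ is explicit in [1]. It is not listed in [2, Theorem 3.1], but the proof there uses its consequence that $0\in\partial\Phi(a)+N_C(a)$ at constrained minimizers $a$. The existence of a minimizer alone does not suffice for the full statement. Take $H=\mathbb R$, $\Psi(v)=v^2/2$, and $\Phi(v)=-2\sqrt v$ for $v\ge0$, with $\Phi=+\infty$ elsewhere. Let $\beta(t)=(1+t)^{3/2}+(1+t)^{-1}$. Then $\operatorname{argmin}_C\Phi=\{0\}$, and $(\mathcal H_1)$ and $(\mathcal H_2)$ hold. However, $z(t)=(1+t)^{-1}$ is a trajectory with $\beta(t)\Psi(z(t))\ge\frac12(1+t)^{-1/2}$, so (iv) fails.

## 3. Convergence results: $\epsilon(t)\to0$

The change of time used in [1, 2] yields Theorem 6 of [1].

**Corollary 1.** *Let $\Phi,\Psi$ be as in Section 1.1 and satisfy $(\mathcal H_0)$. Let $\epsilon:[0,+\infty)\to(0,+\infty)$ be a $C^1$ function such that*

- *$\epsilon(s)\to0$ and $\int_0^{+\infty}\epsilon=+\infty$;*
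- *$\int_0^{+\infty}[\Psi^*(\epsilon(s)p)-\sigma_C(\epsilon(s)p)]\,ds<+\infty$ for each $p$ in the range of $N_C$;*
- *$-\dot\epsilon(s)\le k\epsilon(s)^2$ for some $k\ge0$ and all large $s$.*

*Let $w$ be absolutely continuous on bounded intervals, with $\dot w+\epsilon\,\partial\Phi(w)+\partial\Psi(w)\ni0$ almost everywhere. Then $w(s)$ converges weakly to a point of $S$, $\Psi(w(s))\to0$ and $\Phi(w(s))\to\mu$.*

*Proof.* The map $\tau(s)=\int_0^s\epsilon$ is a $C^1$ diffeomorphism of $[0,+\infty)$. Define $z(\tau(s))=w(s)$ and $\beta(\tau(s))=1/\epsilon(s)$. Then $\beta\to+\infty$ and $z$ is a trajectory of (MAG). The substitution $t=\tau(s)$ turns the second assumption into $(\mathcal H_1)$. The logarithmic derivative of $e^{-k\tau(s)}/\epsilon(s)$ is $-k\epsilon-\dot\epsilon/\epsilon$, which is eventually nonpositive. Thus $(\mathcal H_2')$ holds and Theorem 1 applies. $\square$

## 4. Coupled gradient systems

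Let $X,Y,Z$ be real Hilbert spaces. Let $f$ and $g$ be closed convex proper functions on $X$ and $Y$, and let $A:X\to Z$ and $B:Y\to Z$ be bounded linear operators. The motivating problem of [1] is

$$
\min\{f(x)+g(y):Ax=By\}. \tag{P}
$$

With $\Phi(x,y)=f(x)+g(y)$ and $\Psi(x,y)=\frac12\|Ax-By\|^2$, (MAG) becomes

$$
\begin{cases}
\dot x+\partial f(x)+\beta(t)A^*(Ax-By)\ni0,\\
\dot y+\partial g(y)+\beta(t)B^*(By-Ax)\ni0.
\end{cases}
$$

**Corollary 2.** *Suppose that*

- *(P) has a solution $(\bar x,\bar y)$ with a multiplier $\lambda\in Z$, that is, $-A^*\lambda\in\partial f(\bar x)$ and $B^*\lambda\in\partial g(\bar y)$;*
- *$\beta$ is as in Section 1.1, satisfies $(\mathcal H_2')$, and $\int_0^{+\infty}1/\beta<+\infty$.*

*Then every trajectory converges weakly to a solution of (P). Moreover, $f(x(t))+g(y(t))$ tends to the optimal value $\mu$, and $\beta(t)\|Ax(t)-By(t)\|^2\to0$.*

*Proof.* For all $(x,y)$,

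$$
F_t(x,y)\ge\mu-\langle\lambda,Ax-By\rangle+\frac{\beta(t)}2\|Ax-By\|^2\ge\mu-\frac{\|\lambda\|^2}{2\beta(t)}.
$$

Hence (6) holds and Remark 1 applies. $\square$

## 5. Perspectives

The growth condition enters the proof only through the first inequality in (4). Whether that condition is optimal, a question raised in [1], is not settled here.
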